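# Boundary stabilization of the wave equation as the limit of internal stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wave equation with Neumann condition on a smooth bounded domain of any dimension, damped with strength $1/\varepsilon$ in a layer of thickness $\varepsilon$ adjacent to a part $\Gamma_0$ of the boundary. Along the boundary, the damping is piecewise Lipschitz and may jump across smooth interfaces. Under the geometric control condition on $\Gamma_0$, we prove an observability inequality for the damped equation, in any time larger than the geometric control time, with a constant independent of small $\varepsilon$. The energy therefore decays exponentially, uniformly in $\varepsilon$. Boundary stabilization and boundary null controllability follow as strong limits of their internal counterparts. For the one-dimensional degenerate wave equation with its usual condition at the degenerate endpoint, the uniform inequality holds at a regular Neumann endpoint, and it fails for every damping that concentrates at the degenerate one.

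## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with smooth boundary $\Gamma$, and fix a constant $q\ge0$. A point near $\Gamma$ is described by its distance $x$ to $\Gamma$ and by the nearest point $y\in\Gamma$. We compare the internally damped equation

$$
\begin{cases}
u_{tt}-\Delta u+qu+b_\varepsilon u_t=0&\text{in }(0,\infty)\times\Omega,\\
\partial_{\mathbf n}u=0&\text{on }(0,\infty)\times\Gamma,\\
(u,u_t)|_{t=0}=(u^0,u^1),
\end{cases}\tag{1.1}
$$

with the boundary damped equation

$$
\begin{cases}
u_{tt}-\Delta u+qu=0&\text{in }(0,\infty)\times\Omega,\\
\partial_{\mathbf n}u+\gamma u_t=0&\text{on }(0,\infty)\times\Gamma,\\
(u,u_t)|_{t=0}=(u^0,u^1).
\end{cases}\tag{1.2}
$$

In the model case, $\Gamma_0\subset\Gamma$ is open with smooth (possibly empty) boundary, and

$$
\omega_\varepsilon=\{0<x<\varepsilon,\ y\in\Gamma_0\},\qquad b_\varepsilon=\frac1\varepsilon\mathbf 1_{\omega_\varepsilon},\qquad \gamma=\mathbf 1_{\Gamma_0}.\tag{1.3}
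$$

The energy is $E(t)=\int_\Omega(|u_t|^2+|\nabla u|^2+q|u|^2)$. We call (1.1) *uniformly stable* if $E(t)\le Ce^{-ct}E(0)$, with $C,c>0$ independent of the data and of small $\varepsilon$.

The corresponding question for controls has a long history. Zuazua controlled the wave equation from a neighborhood of the boundary [Li, Chapter VII], and Fabre [F] recovered a Dirichlet boundary control by letting the neighborhood shrink. Chaves-Silva, Puel and Santos [CPS] treated the heat equation. Araújo, Demarque and Viana treated the one-dimensional degenerate heat and wave equations [ADV1, ADV2]. The paper [ADV2] is our starting point. It rests on two inequalities for *undamped* waves in the layer, an upper and a lower one, with the same power of $\varepsilon$ and a time independent of $\varepsilon$.

For feedbacks, the closest work is that of Joly [J]; see also [JR]. He proved that (1.1) converges to (1.2) on bounded time intervals, and he compared the attractors of the associated semilinear equations. Their upper semicontinuity in the energy norm depends on uniform stability, which he obtained when $\Omega$ is an interval. In higher dimension he proved upper semicontinuity in the weaker norm of $H^{1-s}\times H^{-s}$. To our knowledge, uniform stability has remained open in general domains, even for $\Gamma_0=\Gamma$.

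Bardos, Lebeau and Rauch [BLR] give exponential decay under their geometric control condition for each fixed $\varepsilon$, and for (1.2) when $\gamma$ is smooth. Two obstacles prevent a uniform statement.

- The usual passage from undamped observability to decay [Ha, AT] needs an upper bound for $\int_0^T\!\int_\Omega b_\varepsilon|u_t|^2$ on undamped waves of unit energy. In a disc, whispering gallery modes make this quantity of order $1/\varepsilon$. So the upper inequality used in [F, ADV2] has no counterpart here.
- The coefficient $b_\varepsilon$ is large and discontinuous. It might deflect a wave travelling along $\Gamma$ while absorbing almost none of its energy.

We work directly with the damped equation and prove that

$$
E(0)\le C\int_0^T\!\!\int_\Omega b_\varepsilon|u_t|^2\tag{1.4}
$$

(Theorem 4.1), where

- $C$ is independent of small $\varepsilon$;
- the only geometric assumption is the geometric control condition on $\Gamma_0$, and $T$ is any time larger than the control time;
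- $b_\varepsilon$ belongs to a class, given in Definition 2.1, that contains (1.3).

Uniform stability follows. In the limit we obtain exponential decay for (1.2) with feedbacks that jump across smooth interfaces, such as $\mathbf 1_{\Gamma_0}$. We know of no earlier proof of this under the geometric control condition alone. We also obtain internal null controls converging strongly to a Neumann boundary null control.

Roughly, the proof goes as follows. A wave of wavelength $h$ can have a trace of size $h^{-1/3}$ on a hypersurface $\{x=\text{const}\}$, as in Tataru's theorem [T2]. We show that, on all these hypersurfaces at once, the trace solves the *tangential* wave equation up to a bounded error. Estimates of this type for eigenfunctions are due to Christianson, Hassell and Toth [CHT] and to Barnett, Hassell and Tacy [BHT]. Dividing symbols by the tangential wave symbol, we deduce that a pseudodifferential operator cannot carry the large part of the trace across the edge of $\Gamma_0$ (Lemma 3.3). Hence a wave that dissipates little propagates along the usual rays.

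The surrounding argument uses semiclassical measures in the manner of [GL, Le]. For their propagation under the Neumann condition see [CR], and for propagation without uniqueness of rays see [BDL].

Section 2 fixes the setting and recalls known results. Section 3 contains the estimates near the boundary. The main results are stated in Section 4, and Section 5 derives the consequences of (1.4). Section 6 carries out the high-frequency limit, and Section 7 proves (1.4). Appendix A treats the degenerate equation of [ADV2].

## 2. Preliminaries

We extend $x$ to negative values outside $\Omega$, and fix $x_0>0$ such that $(x,y)$ are coordinates for $|x|\le2x_0$. The metric is $dx^2+g_x$, and $|\eta|_x$ is the norm of a covector of $\Gamma$ for $g_x$. Always $\varepsilon<x_0$. The proofs apply without change to a relatively compact smooth domain in a Riemannian manifold.

### 2.1. Dampings and rays

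**Definition 2.1.** The damping $b_\varepsilon(x,y)=\varepsilon^{-1}\varrho(x/\varepsilon)\gamma(y)$ is *admissible* if the following hold.

(a) The profile $\varrho\ge0$ is bounded, supported in $[0,1]$ and of integral one, and $\varrho\ge c_0$ on $(0,c_0)$ for some $c_0>0$.

(b) The function $\gamma$ is measurable and $K^{-1}\beta\le\gamma\le K\beta$ for some $K\geq1$, where $\beta=\sum_{j=1}^N\beta_j\mathbf 1_{\Gamma_j}$. Here $\beta_j\ge0$ is Lipschitz on $\Gamma$, and $\Gamma_j\subset\Gamma$ is open with smooth, possibly empty, boundary.

We then put $\Gamma_0=\bigcup_{j=1}^N\{y\in\Gamma_j:\beta_j(y)>0\}$.

The set $\Gamma_0$ is open, and $\gamma$ has a positive lower bound on each of its compact subsets.

Let $p$ be the principal symbol of $\partial_t^2-\Delta$. Near $\Gamma$,

$$
p=\xi^2-r,\qquad r=\tau^2-|\eta|_x^2,\qquad H_p=2\xi\partial_x+r_x\partial_\xi-H_r,
$$

where $H_r$ is the Hamilton field in the tangential variables $(t,y,\tau,\eta)$. We write $r_0=r|_{x=0}$.

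A point of $\{p=0,\ \tau\ne0,\ x=0\}$ is *hyperbolic* if $\xi\ne0$, and *glancing* otherwise. The glancing points with $r_x>0$ form the set $\mathcal G_d$. A hyperbolic or glancing point is *nondiffractive* if the integral curve of $H_p$ through it enters $\{x<0\}$ at arbitrarily small times, positive or negative.

A *ray* is a generalized bicharacteristic of $p$ [MS], [Hö, Definition 24.3.7]. It has velocity $H_p$ in the interior and on $\mathcal G_d$, and velocity $-H_{r_0}$ at the other glancing points. At hyperbolic points it is reflected by $\xi\mapsto-\xi$. Through every point passes at least one ray defined for all times. When parametrized by $t$, its projection on $\overline\Omega$ has unit speed.

**Definition 2.2.** The pair $(\Gamma_0,T_0)$ satisfies the *geometric control condition* (GCC) if every ray defined for $0\le t\le T_0$ passes through a nondiffractive point over $\Gamma_0$.

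A ray with no nondiffractive point is an integral curve of $H_p$. So in $\mathbb R^n$ the pair $(\Gamma,T_0)$ satisfies GCC whenever $T_0>\operatorname{diam}\Omega$. Considering a ray through a given point at time $T_0/2$, we also see that GCC implies

$$
\operatorname{dist}(\cdot,\Gamma_0)\le T_0/2\quad\text{in }\Omega,\tag{2.1}
$$

where distances are measured inside $\overline\Omega$.

### 2.2. Well-posedness results

Let $\mathcal H=H^1(\Omega)\times L^2(\Omega)$, with $\|(u,u_t)\|_{\mathcal H}^2=E$. If $q=0$, the first component is taken modulo constants. Put

$$
\mathfrak b_\varepsilon(u,v)=\int_\Omega b_\varepsilon u\bar v\quad(\varepsilon>0),\qquad \mathfrak b_0(u,v)=\int_\Gamma\gamma u\bar v .
$$

For $0\le x\le x_0$ we have $\|v(x,\cdot)\|_{L^2(\Gamma)}^2\le C\|v\|_{L^2}\|v\|_{H^1}$ and $\|v(x,\cdot)-v(0,\cdot)\|_{L^2(\Gamma)}\le Cx^{1/2}\|v\|_{H^1}$. Hence

$$
\mathfrak b_\varepsilon(v,v)\le C\|v\|_{L^2}\|v\|_{H^1},\qquad |(\mathfrak b_\varepsilon-\mathfrak b_0)(u,v)|\le C\varepsilon^{1/2}\|u\|_{H^1}\|v\|_{H^1}.\tag{2.2}
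$$

For $\varepsilon\ge0$, consider the controlled equation

$$
\frac{d^2}{dt^2}\int_\Omega u\bar\phi+\int_\Omega(\nabla u\cdot\nabla\bar\phi+qu\bar\phi)=\mathfrak b_\varepsilon(v,\phi)\qquad\text{for all }\phi\in H^1(\Omega).\tag{2.3}
$$

For $\varepsilon>0$ this is the Neumann problem with internal force $b_\varepsilon v$. For $\varepsilon=0$ it is the problem with boundary condition $\partial_{\mathbf n}u=\gamma v$. The feedback $v=-u_t$ gives (1.1) and (1.2). By the Lumer–Phillips theorem these define contraction semigroups $S_\varepsilon(t)$ on $\mathcal H$, and

$$
E(0)-E(T)=2\int_0^T\mathfrak b_\varepsilon(u_t,u_t)\,dt.\tag{2.4}
$$

For $\varepsilon=0$, the function $\sqrt\gamma\,u_t|_\Gamma\in L^2$ is the time derivative of $\sqrt\gamma\,u|_\Gamma$.

The first assertion of the next proposition is due to Joly [J].

**Proposition 2.3.** Let $U_\varepsilon\to U_0$ in $\mathcal H$ as $\varepsilon\to0$, and let $(u_\varepsilon,\partial_tu_\varepsilon)=S_\varepsilon(\cdot)U_\varepsilon$. For every $T>0$, we have $S_\varepsilon(\cdot)U_\varepsilon\to S_0(\cdot)U_0$ in $C([0,T];\mathcal H)$, and

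$$
\int_0^T\!\!\int_\Omega b_\varepsilon\,|\partial_tu_\varepsilon(t,x,y)-\partial_tu_0(t,0,y)|^2\to0.
$$

*Proof.* The resolvent at $1$ maps $(f,g)$ to $(u,u-f)$, where

$$
\int_\Omega\big(\nabla u\cdot\nabla\bar\phi+(1+q)u\bar\phi\big)+\mathfrak b_\varepsilon(u,\phi)=\int_\Omega(f+g)\bar\phi+\mathfrak b_\varepsilon(f,\phi).
$$

By (2.2) the resolvents converge, and the Trotter–Kato theorem gives the first assertion. If $q=0$, we choose initial positions of mean zero. Then $u_\varepsilon\to u_0$ in $C([0,T];H^1)$ in all cases.

Consider $L^2((0,T)\times(0,1)\times\Gamma)$ with the weight $\varrho(s)\gamma(y)$. In this space $u_\varepsilon(t,\varepsilon s,y)\to u_0(t,0,y)$. By (2.4), the norms of the time derivatives converge to the norm of $\partial_tu_0(t,0,y)$. The time derivatives therefore converge weakly, and then strongly. ∎

### 2.3. Further results

We use the standard semiclassical calculus and semiclassical measures [Z, Chapters 4, 5 and 14]. In dimension $d$, an operator $B=\operatorname{Op}_h(a)$ with $a\in C_c^\infty$ has kernel $O(h^{-d}(1+\operatorname{dist}/h)^{-N})$ for all $N$. Schur's test gives

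$$
\|[B,\sigma]\|_{L^2\to L^2}\le Ch^{1/2}\qquad\text{if }\sigma\in C^{1/2}.\tag{2.5}
$$

This also applies to $B=\chi(h^2L)$, where $\chi\in C_c^\infty(\mathbb R)$ and $L$ is a self-adjoint elliptic operator of second order on $\Gamma$, and to its products with semiclassical differential operators on $\Gamma$.

**Lemma 2.4 (Division).** If $a(s,\theta)$ and $e(\theta)$ are smooth, with $s$ and $e$ real, there are smooth functions $a_0,a_1,a_2$ such that

$$
a=a_0(\theta)+s\,a_1(\theta)+(s^2-e(\theta))\,a_2(s,\theta).
$$

One may take $a_1=0$ if $a$ is even in $s$, and $a_0=0$ if $a$ is odd. If $a$ has compact support in $\theta$, the $a_i$ may be chosen with the same property.

Indeed, Whitney's theorem [W] gives $a=\alpha_0(s^2,\theta)+s\alpha_1(s^2,\theta)$ with smooth $\alpha_i$. Take $a_i=\alpha_i(e(\theta),\theta)$ for $i=0,1$, and multiply by a cutoff in $\theta$.

**Theorem 2.5** ([T1]; [KKL, Theorem 3.16]). Let $v\in C^\infty((t_1,t_2)\times\overline\Omega)$ solve $v_{tt}-\Delta v+qv=0$, with $v=\partial_{\mathbf n}v=0$ on $(t_1,t_2)\times\Gamma_0$. Then $v=0$ wherever $\operatorname{dist}(\cdot,\Gamma_0)<\min(t-t_1,t_2-t)$.

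**Theorem 2.6** (Superposition; [AGS, Lemma 8.1.2 and Theorem 8.2.1]). Let $V$ be a bounded Borel vector field on $\mathbb R^N$. Let $(\mu_t)$ be a Borel family of probability measures solving $\partial_t\mu_t+\operatorname{div}(V\mu_t)=0$ in distributions on a bounded time interval. Then there is a probability measure on the Lipschitz solutions of $\dot c=V(c)$ a.e., under which $c(t)$ has law $\mu_t$ for almost every $t$.

## 3. Behavior of solutions near the boundary

Throughout this section $b_\varepsilon$ is admissible and $J$ is a bounded open interval.

**Definition 3.1.** An *$h$-family on $J$* consists of positive sequences $h\to0$ and $\varepsilon\to0$, together with sequences $w\in H^2(\mathbb R\times\Omega)$ and $f,g\in L^2(\mathbb R\times\Omega)$ whose time frequencies lie in $\{1/2\le|hD_t|\le2\}$. We require

$$
h^2(\partial_t^2-\Delta+q)w=h\big(f+\sqrt{b_\varepsilon}\,g\big),\qquad \partial_{\mathbf n}w=0,\tag{3.1}
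$$

$$
\|w\|+\|f\|\le C,\qquad \|g\|+\|\sqrt{b_\varepsilon}\,w\|+\|f\|_{L^2(J\times\Omega)}\to0.\tag{3.2}
$$

Here $\|\cdot\|$ is the $L^2$ norm in all variables, and the index of the sequence is omitted. No relation between $h$ and $\varepsilon$ is assumed. Pairing (3.1) with $w$ gives $\|h\nabla w\|\le C$.

Put $Y=\mathbb R_t\times\Gamma$. We regard functions near the boundary as functions of $x$ with values in $L^2(Y)$. The norm and inner product of $L^2(Y)$ are written $|\cdot|$ and $(\cdot,\cdot)$, and a prime denotes $\partial_x$.

Let $m^2\,dx\,dy$ be the volume element. Let $W$ be $mw$ times a cutoff in $x$ that equals one on $[0,x_0]$ and is supported in $[0,2x_0)$. Then

$$
-h^2W''=R(x)W+h(F+F_1),\qquad W'(0)=m'(0)W(0),\qquad R(x)=h^2D_t^2-h^2L_x.
$$

Here $L_x$ is a smooth family of self-adjoint differential operators on $\Gamma$ with principal symbol $|\eta|_x^2$, and $F=m\sqrt{b_\varepsilon}\,g$. The term $F_1$ is bounded in $L^2$ and tends to zero in $L^2(\{t\in J,\ x<x_0\})$. By the Cauchy–Schwarz inequality,

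$$
\int|F|\,dx\le C\|g\|\to0,\qquad \sup_x|W|\le Ch^{-1/2}.\tag{3.3}
$$

Let $X=\chi(-h^2\Delta_\Gamma)$, where $\chi\in C_c^\infty(\mathbb R)$ is real and equals one on $[0,\Lambda]$. We fix $\Lambda$ so large that $|\eta|_x\le2$ implies $|\eta|_0^2<\Lambda$, and that $-(Re,e)\ge|e|^2$ for $e=(1-X)W$ and small $h$. The function $z=XW$ solves

$$
-h^2z''=Rz+hG,\qquad G=XF+G_1,\qquad G_1=XF_1+h^{-1}[X,R]W,\tag{3.4}
$$

with $\|G_1\|\le C$ and $|z'(0)|\le Ch^{-1/2}$. Since $z$ is localized in tangential frequency, $|Rz|+|R'z|\le C|z|$.

**Lemma 3.2.** Uniformly in $x\ge0$ and along the family,

$$
|W-z|\le C,\qquad |z|\le Ch^{-1/3},\qquad |hz'|+|R(x)z|\le C.
$$

*Proof. Step 1.* The function $e=W-z$ solves $-h^2e''-Re=h(F+F_1-G)$, and $|e'(0)|\le Ch^{-1/2}$. Pairing the equation with $e$, we get

$$
h\sup_x|e|^2\le\|he'\|^2+\|e\|^2\le Ch\sup_x|e|.
$$

This proves the first bound.

*Step 2.* For $\lambda\in\mathbb R$, a fundamental solution of $-\partial_s^2-\lambda$ is

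$$
E_\lambda(s)=-\frac{\sin(\sqrt\lambda\,|s|)}{2\sqrt\lambda}\quad(\lambda\ge-1),\qquad E_\lambda(s)=\frac{e^{-\sqrt{-\lambda}\,|s|}}{2\sqrt{-\lambda}}\quad(\lambda<-1).
$$

Fix an even $\zeta\in C_c^\infty((-1,1);[0,1])$ equal to one on $[-\frac12,\frac12]$, and put $k_\lambda=\zeta E_\lambda$. Then $(-\partial_s^2-\lambda)k_\lambda=\delta_0+l_\lambda$, and

$$
(1+\lambda_-)^{1/2}\big(\|k_\lambda\|_\infty+\|l_\lambda\|_\infty\big)\le C,\qquad\lambda_-=\max(-\lambda,0).
$$

Let $S$ be self-adjoint, and suppose that $(-\partial_s^2-S)Z=\Phi$, where $Z$ is continuous and $\Phi$ is a vector measure. The spectral theorem gives $Z(0)=\int k_S\,d\Phi-\int l_SZ\,ds$. Hence

$$
\big|(1+S_-)^{1/2}Z(0)\big|\le C\int_{-1}^1|Z|\,ds+C|\Phi|([-1,1]).
$$

Fix $x_*\in[0,2x_0]$ and put $\ell=h^{2/3}$. Take $S=R(x_*)/\ell$ and $Z(s)=z(x)$ with $x=|x_*+\ell s|$. By (3.4),

$$
\Phi=\ell^{-1}\big(R(x)-R(x_*)\big)z+h\ell^{-1}G-2\ell z'(0)\,\delta_{-x_*/\ell}.
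$$

On $[-1,1]$ the first term is at most $C|Z|$, and $\int_{-1}^1|Z|\le C\ell^{-1/2}$. The other two terms have mass at most $Ch\ell^{-2}+C\ell h^{-1/2}$. All these quantities are $O(h^{-1/3})$. Therefore

$$
|z(x_*)|\le Ch^{-1/3},\qquad |R(x_*)_-^{1/2}z(x_*)|\le C.\tag{3.5}
$$

*Step 3.* We have

$$
\frac d{dx}\big(|hz'|^2+(Rz,z)\big)=(R'z,z)-2\operatorname{Re}(G,hz').
$$

Integrating from $x$ to $2x_0$ and using (3.5), we find $|hz'|^2+|R_+^{1/2}z|^2\le C+C\sup_x|hz'|$. So $hz'$ and $R_\pm^{1/2}z$ are bounded.

Finally, take $\tilde\chi\in C_c^\infty$ such that $\tilde\chi(|\eta|_x^2)=1$ near the support of $\chi(|\eta|_0^2)$, for all $x$. The operator $\tilde\chi(h^2L_x)$ commutes with $R(x)$, and $R(x)$ is bounded on its range at our time frequencies. Hence $|R\tilde\chi(h^2L_x)z|\le C$. The remainder satisfies $|R(1-\tilde\chi(h^2L_x))XW|\le Ch|W|\le C$. ∎

A *tangential operator* is a family $A=A(x)=\operatorname{Op}_h(a(x,\cdot))$ on $Y$, with $a\in C_c^\infty([0,x_0)\times T^*Y)$. We cut off its kernel in $(t,y)$ to a small neighborhood of the projection of $\operatorname{supp}a$.

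The next lemma is the main estimate. Although $z$ may be large outside the damped region, a tangential operator brings only a bounded part of it into that region.

**Lemma 3.3.** For every tangential operator $A$, uniformly in $x$ and along the family,

$$
|\sqrt\gamma\,XAz|\le C\big(1+|\sqrt\gamma\,W|\big).
$$

*Proof.* Up to an error $O(h)$, the operator $XA$ is again tangential. As $h|z|\to0$, we may drop $X$. Fix $j$, and write $\mathbf 1=\mathbf 1_{\Gamma_j}$ and $\sigma=\sqrt{\beta_j}\in C^{1/2}$. By Definition 2.1 and the bound $|W-z|\le C$, it suffices to prove

$$
|\mathbf 1\sigma Az|\le C(1+|\mathbf 1\sigma z|).
$$

Let $\tilde X=\tilde\chi(-h^2\Delta_\Gamma)$, so that $\tilde Xz=z$, and put $v=\tilde X\sigma z$. Apply (2.5) to $\tilde X$, $A$ and $h^2L_x\tilde X$. By Lemma 3.2 we have, in $L^2(Y)$,

$$
v=\sigma z+O(1),\qquad Av=\sigma Az+O(1),\qquad Rv=\sigma Rz+O(1)=O(1).
$$

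The lemma thus follows from

$$
|\mathbf 1Av|\le C\big(|\mathbf 1v|+|Rv|+h|v|\big).\tag{3.6}
$$

To prove (3.6), note that all semiclassical Sobolev norms of $v$ are bounded by multiples of $|v|$. By a partition of unity we may assume that $a$ is supported in a small chart. If the chart does not meet $\partial\Gamma_j$, then (3.6) is immediate.

Otherwise, choose coordinates $y=(y_1,\hat y)$ with $\Gamma_j=\{y_1<0\}$. The symbol $r$ is a quadratic polynomial in $\eta_1$ whose leading coefficient does not vanish. Completing the square and using Lemma 2.4, we write

$$
a=a_0+a_1\eta_1+a_2r.
$$

Here $a_0$ and $a_1$ do not depend on $\eta_1$, and all three coefficients have compact support in the other variables. For large $\eta_1$ we have $a_2=-(a_0+a_1\eta_1)/r$, so $a_2$ is bounded with all its derivatives. Thus

$$
Av=A_0v+hD_{y_1}A_1v+A_2Rv+O(h|v|),
$$

with bounded operators $A_i$. The operators $A_0$ and $A_1$ act only in $(t,\hat y)$, so they commute with $\mathbf 1$.

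It remains to bound $\mathbf 1hD_{y_1}v_1$, where $v_1=A_1v$. Expressing $\eta_1^2$ through $r$, we get

$$
\eta_1^2a_1=d_0+d_1\,\eta_1a_1+d_2\,r,
$$

with $d_i$ independent of $\eta_1$ and compactly supported in the other variables. Their quantizations also commute with $\mathbf 1$. Hence

$$
|\mathbf 1h^2D_{y_1}^2v_1|\le C\big(|\mathbf 1v|+|\mathbf 1hD_{y_1}v_1|+|Rv|+h|v|\big).
$$

On the half-line $y_1<0$ we have the interpolation inequality

$$
|\mathbf 1hD_{y_1}v_1|\le\delta|\mathbf 1h^2D_{y_1}^2v_1|+C_\delta|\mathbf 1v_1|.
$$

Taking $\delta$ small gives (3.6). All symbols depend smoothly on $x$, so the constants are uniform. ∎

## 4. Statements of the main results

In Theorems 4.1–4.3 and Corollary 4.4, we assume that **$b_\varepsilon$ is admissible, that $(\Gamma_0,T_0)$ satisfies GCC, and that $T>T_0$**. The constants depend only on $\Omega,q,\varrho,\gamma$ and $T$.

**Theorem 4.1.** There are $\varepsilon_0,C>0$ such that, for all $0\le\varepsilon\le\varepsilon_0$ and $U\in\mathcal H$, the solution $(u,u_t)=S_\varepsilon(\cdot)U$ satisfies

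$$
\|U\|_{\mathcal H}^2\le C\int_0^T\mathfrak b_\varepsilon(u_t,u_t)\,dt.\tag{4.1}
$$

The first consequence is uniform stability, together with convergence on the whole half-line.

**Theorem 4.2.** There are $C,c>0$ such that

$$
\|S_\varepsilon(t)\|_{\mathcal L(\mathcal H)}\le Ce^{-ct}\qquad(t\ge0,\ 0\le\varepsilon\le\varepsilon_0).
$$

Moreover, for each $U\in\mathcal H$,

$$
\sup_{t\ge0}e^{ct/2}\|S_\varepsilon(t)U-S_0(t)U\|_{\mathcal H}\to0\qquad\text{as }\varepsilon\to0.
$$

The second is a Neumann counterpart of the limit theorems of [F, ADV2], with strong convergence of the states and the controls. The controls are built from the feedback, and we do not claim that they have minimal norm.

**Theorem 4.3.** Let $U\in\mathcal H$. For $0\le\varepsilon\le\varepsilon_0$ there are controls $v_\varepsilon$, depending linearly on $U$, with the following properties.

(a) The solution $u_\varepsilon$ of (2.3) with initial state $U$ and control $v_\varepsilon$ has zero energy at time $T$, and $\int_0^T\mathfrak b_\varepsilon(v_\varepsilon,v_\varepsilon)\,dt\le C\|U\|_{\mathcal H}^2$.

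(b) As $\varepsilon\to0$, we have $(u_\varepsilon,\partial_tu_\varepsilon)\to(u_0,\partial_tu_0)$ in $C([0,T];\mathcal H)$, and

$$
\int_0^T\!\!\int_\Omega b_\varepsilon\,|v_\varepsilon(t,x,y)-v_0(t,y)|^2\to0.
$$

The third concerns the semilinear problem that motivated [J].

**Corollary 4.4.** Let $q>0$, and let $\mathcal N\in C^1(\mathbb R)$ satisfy $|\mathcal N'(s)|\le C(1+|s|^\lambda)$, where $\lambda\ge0$ and $(n-2)\lambda<2$. Add the right-hand side $\mathcal N(u)$ to (1.1) and (1.2). Let $u_k$ be real solutions, defined for all $t\in\mathbb R$, with parameters $\varepsilon_k\to0$ and with energies bounded uniformly in $k$ and $t$. Then the states of a subsequence converge in $\mathcal H$, for every $t$, to those of a bounded solution of the boundary damped equation.

In particular, if the global attractors exist and are uniformly bounded, they are upper semicontinuous at $\varepsilon=0$ in the energy norm.

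**Remark 4.5.** The condition on $\varrho$ near zero cannot be dropped. In the unit disc, consider the normalized Neumann eigenfunctions $\phi_k$ proportional to $J_k(j'_{k,1}\rho)e^{ik\vartheta}$. Since $j'_{k,1}/k\to1$, we have $\int(\rho^{-2}-1)|\phi_k|^2\to0$, so they concentrate on $\Gamma$. If $\varrho(s)\to0$ as $s\to0$, then $\|b_\varepsilon\phi_k\|\to0$ for fixed $\varepsilon>0$. Duhamel's formula gives $\|S_\varepsilon(t)\|=1$ for all $t$. Thus, in the disc with $\gamma=1$, a bounded profile having a limit at zero yields uniform stability if and only if that limit is positive.

Our last result concerns the degenerate operator of [ADV2]. For $\alpha\in(0,2)$, consider

$$
u_{tt}-(x^\alpha u_x)_x+b_\varepsilon(x)u_t=0\quad\text{in }(0,\infty)\times(0,1),\tag{4.2}
$$

with $u(t,0)=0$ if $\alpha<1$, and $(x^\alpha u_x)(t,0)=0$ if $\alpha\ge1$. Here $E=\int_0^1(|u_t|^2+x^\alpha|u_x|^2)\,dx$.

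**Theorem 4.6.** (a) Let $u_x(t,1)=0$, $b_\varepsilon=\varepsilon^{-1}\mathbf 1_{(1-\varepsilon,1)}$ and $T>4/(2-\alpha)$. Then (1.4) holds for (4.2), with $C$ independent of $\varepsilon\in(0,\frac12)$.

(b) Impose either $u(t,1)=0$ or $u_x(t,1)=0$. Let $b_\varepsilon\ge0$ be arbitrary bounded functions supported in $[0,\varepsilon]$. In the Dirichlet case, their supports may also include $[1-\varepsilon,1]$. Then the semigroups of (4.2) converge strongly to the undamped group, so (4.2) is not uniformly stable.

## 5. Proof of Theorems 4.2 and 4.3

In this section we take Theorem 4.1 for granted. By (2.4), it is equivalent to

$$
\sup_{0\le\varepsilon\le\varepsilon_0}\|S_\varepsilon(T)\|_{\mathcal L(\mathcal H)}<1.\tag{5.1}
$$

*Proof of Theorem 4.2.* Iterating (5.1) gives the decay. For the convergence, use Proposition 2.3 on a bounded time interval and the decay on its complement. ∎

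*Proof of Theorem 4.3.* We use Russell's principle [R]. Let $\mathcal R(u^0,u^1)=(u^0,-u^1)$ and $K_\varepsilon=(\mathcal RS_\varepsilon(T))^2$. By (5.1), the series $\Phi_\varepsilon=\sum_{k\ge0}K_\varepsilon^kU$ converges uniformly in $\varepsilon$, and $\|\Phi_\varepsilon\|_{\mathcal H}\le C\|U\|_{\mathcal H}$. Proposition 2.3 gives $\Phi_\varepsilon\to\Phi_0$.

Let $\varphi_\varepsilon$ and $\psi_\varepsilon$ be the damped solutions with initial states $\Phi_\varepsilon$ and $\mathcal RS_\varepsilon(T)\Phi_\varepsilon$. Set

$$
u_\varepsilon(t)=\varphi_\varepsilon(t)-\psi_\varepsilon(T-t),\qquad v_\varepsilon(t)=-\partial_t\varphi_\varepsilon(t)+(\partial_t\psi_\varepsilon)(T-t).
$$

This pair solves (2.3). Its state at time $T$ is zero, and its initial state is $\Phi_\varepsilon-K_\varepsilon\Phi_\varepsilon=U$. The bound in (a) follows from (2.4). Assertion (b) follows from Proposition 2.3, applied to $\varphi_\varepsilon$ and $\psi_\varepsilon$. ∎

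*Proof of Corollary 4.4.* The embedding $H^1\subset L^{2\lambda+2}$ is compact. By the Arzelà–Ascoli theorem, a subsequence of $u_k$ converges to some $u$ in $C_{\rm loc}(\mathbb R;L^{2\lambda+2})$. Then $\mathcal N(u_k(t))\to\mathcal N(u(t))$ in $L^2$, with a bound uniform in $k$ and $t$. Duhamel's formula and Theorem 4.2 give

$$
(u_k,\partial_tu_k)(t)=\int_0^\infty S_{\varepsilon_k}(s)\big(0,\mathcal N(u_k(t-s))\big)\,ds.
$$

The integrand converges in $\mathcal H$ and is bounded by $Ce^{-cs}$. So the states converge in $\mathcal H$, and the limit satisfies the same formula with $S_0$. The last assertion follows because a global attractor is the union of the bounded complete trajectories. ∎

## 6. Passage to the limit

The aim of this section is the following result.

**Proposition 6.1.** Suppose that $b_\varepsilon$ is admissible, that $(\Gamma_0,T_0)$ satisfies GCC, and that $J$ has length greater than $T_0$. Then every $h$-family on $J$ satisfies $\|\varphi w\|\to0$ for all $\varphi\in C_c(J)$.

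Let $M$ be the double of $\overline\Omega$, with coordinates $(x,y)$ near $\Gamma$. Let $\iota$ be the reflection that exchanges its two halves. Near $\Gamma$ it acts on phase space by $(x,\xi)\mapsto(-x,-\xi)$. On the double, $p$ means $\xi^2-r(|x|,\cdot)$.

Extend $w$ evenly to $M$. Along a subsequence it has a semiclassical measure, taken with respect to the Riemannian volume. Let $\mu$ be its restriction to $\{t\in J\}$. This measure is finite and $\iota$-invariant. For $|x|<x_0$ it is also the measure of the even extension of $W$, taken with respect to $dx\,dy\,dt$.

Since $h\nabla_{t,x,y}w$ is bounded in $L^2$, no mass escapes to infinite frequency. So it suffices to prove that $\mu=0$. Put

$$
\mu_+=\big(\mathbf 1_{x>0}+\tfrac12\mathbf 1_{x=0}\big)\mu,\qquad z_0=z,\qquad z_1=hD_xz.
$$

From now on, tangential operators have symbols and kernels supported in $t\in J$.

**Lemma 6.2.** The measure $\mu$ is supported in $\{p=0,\ 1/2\le|\tau|\le2\}$, and $\mu(\{x=0,\xi\ne0\})=0$. Moreover $G_1\to0$ in $L^2_{\rm loc}(J\times[0,x_0)\times\Gamma)$. For every tangential operator $A$ with symbol $a$,

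$$
\int_0^\infty(Az_i,z_j)\,dx\to\int a\,\xi^{i+j}\,d\mu_+\qquad(i,j\in\{0,1\}).\tag{6.1}
$$

*Proof.* The even extension of $W$ satisfies $(h^2D_x^2-R(|x|))W=h\Phi$. Here $\Phi$ is a measure in $x$, with values in $L^2(Y)$ and bounded mass. An operator with compactly supported symbol in all variables maps $h\Phi$ to $O(h^{1/2})$ in $L^2$. The coefficients of $R(|x|)$ are continuous in $x$, so $p\mu=0$ near $\Gamma$. Away from $\Gamma$ this follows directly from (3.1). The restriction on $\tau$ comes from Definition 3.1.

The principal symbols of $1-X$ and $h^{-1}[X,R]$ vanish on $\operatorname{supp}\mu$. Hence $G_1\to0$ locally, and the even extension of $z$ has the measure $\mu$ for $|x|<x_0$.

This extension satisfies an equation of the same form as $W$. Taking Fourier transforms in $x$, we see that the part of $z_1$ with $|hD_x|\ge N\geq1$ has norm at most $C/N+Ch^{1/2}$. Therefore

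$$
\int_{\mathbb R}(Az_i,z_j)\,dx\to\int a\,\xi^{i+j}\,d\mu
$$

for tangential symbols $a$ that are smooth and compactly supported in $|x|<x_0$. As $|z_1|\le C$, this implies $\int_{|x|<d}\xi^2\,d\mu\le Cd$. So $\mu(\{x=0,\xi\neq0\})=0$.

For $i=j=0$, we get (6.1) by extending $a$ evenly and approximating it uniformly in $x$ by smooth symbols. For $i+j\ge1$, the region $x<d$ contributes $O(d^{1/2})$ to both sides of (6.1). We cut it off and then let $d\to0$. ∎

**Lemma 6.3.** Let $a\in C_c^\infty([0,x_0)\times T^*(J\times\Gamma))$. Then $\int H_pa\,d\mu_+=0$. Moreover $\int H_p(a\xi)\,d\mu_+=0$ in each of the following cases:

(i) $a$ vanishes at $x=0$;

(ii) $a$ is supported in $\{y\in\Gamma_0\}$.

*Proof.* Equation (3.4) reads $z'=\frac ihz_1$, $z_1'=\frac ihRz+iG$. Define

$$
\mathcal F_0=(Az,z_1)+(Az_1,z),\qquad \mathcal F_1=(Az_1,z_1)+(ARz,z).
$$

Differentiation gives

$$
\begin{aligned}
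\mathcal F_0'&=(A'z,z_1)+(A'z_1,z)+\tfrac ih([A,R]z,z)+i(AG,z)-i(Az,G),\\
\mathcal F_1'&=(A'z_1,z_1)+((AR)'z,z)+\tfrac ih([A,R]z_1,z)+i(AG,z_1)-i(Az_1,G).
\end{aligned}\tag{6.2}
$$

We claim that the terms containing $G$ tend to zero in $L^1(dx)$. For $G_1$ this follows from Lemma 6.2. For $XF$ in the second line, it follows from (3.3) and $|z_1|\le C$. For $XF$ in the first line, Lemma 3.3 gives

$$
\int|(XAz,F)|\,dx\le C\|g\|\Big(\int\tfrac1\varepsilon\varrho(\tfrac x\varepsilon)\,|\sqrt\gamma\,XAz|^2dx\Big)^{1/2}\le C\|g\|\big(1+\|\sqrt{b_\varepsilon}\,w\|\big)\to0.
$$

The same holds with $A^*$ in place of $A$, which proves the claim.

The principal symbol of $\frac ih[A,R]$ is $-H_ra$, and $r=\xi^2$ on $\operatorname{supp}\mu_+$. Integrating (6.2) and using (6.1), we obtain

$$
\int H_p(a\xi^j)\,d\mu_+=-\lim\mathcal F_j(0),\qquad j=0,1.
$$

Now $|\mathcal F_0(0)|\le C|z(0)|\,|z_1(0)|\le Ch^{-1/3}h^{1/2}\to0$. In case (i), $\mathcal F_1(0)=0$.

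In case (ii), choose a real $\kappa\in C_c^\infty(\Gamma_0)$ with $A=\kappa A=A\kappa$. On $I_0=(0,c_0\varepsilon)$ we have $b_\varepsilon\ge c/\varepsilon$ for $y$ near $\operatorname{supp}\kappa$. By (3.2), (3.3) and the pseudolocality of $X$, the mean over $I_0$ of

$$
|\kappa z|^2+|\kappa Rz|^2\tag{6.3}
$$

tends to zero.

If $c_0\varepsilon\le h$, put $I=I_0$. Otherwise, choose an interval $I\subset I_0$ of length $h$ on which the mean of (6.3) is at most twice its mean on $I_0$. By (3.4), the oscillation of $h\kappa z'$ on $I$ is at most

$$
h^{-1}\int_I|\kappa Rz|\,dx+C\int_{I_0}|G|\,dx\to0.
$$

In the first case $hz'(0)\to0$. In the second case there are points in the first and last thirds of $I$ at which $\kappa z\to0$, so the mean of $h\kappa z'$ between them tends to zero. In both cases $\sup_I|\kappa z_1|\to0$.

Choose $s\in I$ at which (6.3) tends to zero. Then $\mathcal F_1(s)\to0$. Finally, (6.2) and $|z_1|\le C$ give

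$$
\int_0^s|\mathcal F_1'|\,dx\le C\int_{I_0}\big(1+|z|\,|\kappa z|+|z|+|G|\big)\,dx\to0.
$$

Hence $\mathcal F_1(0)\to0$. ∎

**Lemma 6.4.** We have $\mu(\mathcal G_d)=0$.

*Proof.* Let $a_0\in C_c^\infty(T^*(J\times\Gamma))$ be real and supported where $r_x|_{x=0}>0$. There is $c>0$ such that $r_x\ge2c$ on $[0,d]\times\operatorname{supp}a_0$ for all small $d$.

With $\zeta$ as in Lemma 3.2, let $A$ be the quantization of $a=a_0\,\zeta(r_0/d)$, which is independent of $x$. Then $Z=Az$ solves

$$
-h^2Z''=RZ+h\tilde G,\qquad \tilde G=AG+h^{-1}[A,R]z.
$$

Let $\Phi$ be smooth and nondecreasing, with $\Phi(s)=s$ on $[0,1]$ and $\Phi$ constant on $[2,\infty)$. Put $\ell=Nh^{2/3}$, where $N$ will be fixed below, and $\phi(x)=\Phi(x/\ell)\zeta(x/d)$. Since $\phi(0)=\phi''(0)=0$, the multiplier $2\phi Z'+\phi'Z$ gives

$$
\begin{aligned}
&\int\Big(2\phi'|hZ'|^2+\phi\,(R'Z,Z)-\tfrac12h^2\phi'''|Z|^2\Big)dx\\
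&\qquad=\operatorname{Re}\int(\tilde G,\,2\phi\,hZ'+h\phi'Z)\,dx-h^2\phi'(0)\operatorname{Re}(Z'(0),Z(0)).
\end{aligned}\tag{6.4}
$$

We let $h\to0$ with $d$ and $N$ fixed. The constants $C$ below do not depend on $d$.

Consider first the right-hand side. The boundary term is $O(h^{1/2})$. By Lemma 3.2, $2\phi hZ'+h\phi'Z$ is bounded uniformly in $x$, so the contribution of $AG$ tends to zero. Since $H_rr_0=O(x)$, the symbol $H_ra$ is bounded independently of $d$ for $0\le x\le d$. Also $\limsup\|\phi hZ'\|\le Cd^{1/2}$ and $\|h\phi'Z\|\to0$. So the upper limit of the right-hand side is at most $Cd^{1/2}$.

On the left-hand side, $\phi'$ can be negative only on $[d/2,d]$. There $\xi^2=r\le Cd$ on $\operatorname{supp}a\cap\operatorname{supp}\mu$. By (6.1), the limit of this part of the first term is at least $-C\mu(\{0<x\le d\})$.

The sharp Gårding inequality gives $(R'Z,Z)\ge2c|Z|^2-O(h)|z|^2$. On $[\ell,2\ell]$ we have $\phi\ge1$ and $h^2|\phi'''|\le CN^{-3}$. Elsewhere $h^2\phi'''\to0$ uniformly. Fix $N$ so that $CN^{-3}\le c$. Then (6.4) yields

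$$
\limsup\Big(\frac2\ell\int_0^\ell|hZ'|^2dx+c\int\phi|Z|^2dx\Big)\le Cd^{1/2}+C\mu(\{0<x\le d\}).
$$

To recover the mass in $(0,\ell)$, we use

$$
\int_0^\ell|Z|^2\le C\ell^2\int_0^\ell|Z'|^2+C\int_{\ell/2}^\ell|Z|^2,\qquad \ell^2=N^3h^2/\ell.
$$

With (6.1), this gives

$$
\int a^2\zeta(x/d)\,d\mu_+\le Cd^{1/2}+C\mu(\{0<x\le d\}).
$$

At glancing points $a=a_0$. Letting $d\to0$, we conclude that $\int_{\mathcal G_d}a_0^2\,d\mu=0$. ∎

*Proof of Proposition 6.1. Step 1: absorption over $\Gamma_0$.* Regard $\mu_+$ as a measure on the phase space of the ambient space, where $p$ is smooth. Let $a$ be a test function supported in $\{|x|<x_0,\ t\in J,\ y\in\Gamma_0\}$. Write $a=a_0+a_1\xi+a_2p$ by Lemma 2.4. Then Lemma 6.3 gives $\int H_pa\,d\mu_+=0$.

So $\mu_+$ is locally invariant under the flow of $H_p$ in this region. As it is carried by $\{x\ge0\}$, its support contains no nondiffractive point over $\Gamma_0$. The same is true of $\mu=\mu_++\iota_*\mu_+$, because the set of nondiffractive points is $\iota$-invariant.

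*Step 2: a transport equation on the double.* Define a Borel vector field $V$ by $V=H_p$ away from $\Gamma$, and near $\Gamma$ by

$$
V=2\xi\partial_x+\operatorname{sgn}(x)\,r_x(|x|,\cdot)\,\partial_\xi-H_{r(|x|,\cdot)},\qquad\operatorname{sgn}0=0.
$$

We claim that

$$
\int Va\,d\mu=0\qquad\text{for all }a\in C_c^\infty(T^*(J\times M)).\tag{6.5}
$$

On compact sets away from $\Gamma$, the damping vanishes for small $\varepsilon$, and (6.5) is the usual invariance of semiclassical measures.

Near $\Gamma$ we may assume $a\circ\iota=a$, since $V$ and $\mu$ are $\iota$-invariant. Then $\partial_\xi a=0$ on $\{x=\xi=0\}$, so Lemma 6.2 gives $\int Va\,d\mu=2\int H_pa\,d\mu_+$. The part of $a$ that is odd in $\xi$ vanishes at $x=0$. By Lemma 2.4, $a=a_0+xa_1\xi+a_2p$ on $\{x\ge0\}$, with $a_0,a_1$ tangential. Now (6.5) follows from Lemma 6.3.

*Step 3: a curve in the support.* Suppose that $\mu\ne0$. We have $Vt=-2\tau$ and $V\tau=0$. Applied to $a/(-2\tau)$, identity (6.5) is a continuity equation in $t$, with a bounded Borel field on the compact set $\{p=0,\ 1/2\le|\tau|\le2\}$. Test functions depending only on $t$ show that $\mu$ is a constant multiple of $\mu_t\,dt$, with probability measures $\mu_t$.

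Embed $T^*M\times\mathbb R_\tau$ in a Euclidean space and apply Theorem 2.6. By Lemma 6.4 and Fubini's theorem, there is a Lipschitz integral curve of $V$, defined for $t\in J$, that lies in $\operatorname{supp}\mu\setminus\mathcal G_d$ at almost every time. By continuity it lies in $\operatorname{supp}\mu$ at every time.

*Step 4: this curve is a ray.* Fold the curve back into $\overline\Omega$ by $\iota$. Let $s$ be its parameter as an integral curve of $V$. Where $x\neq0$, the folded curve follows $H_p$. Since $\dot x=2\xi$, a crossing of $x=0$ with $\xi\ne0$ is isolated and becomes a reflection. It remains to examine a glancing point, say at $s=0$.

- Suppose $r_x>0$ there. Almost everywhere on $\{s:x(s)=0\}$ we have $\xi=0$, and for small $s$ such points belong to $\mathcal G_d$. So $x(s)\ne0$ for almost every small $s$. In distributions, $\frac{d^2}{ds^2}|x|\ge\operatorname{sgn}(x)\ddot x=2r_x>0$. Thus $|x|$ is strictly convex near $0$ and vanishes only at $0$. The folded curve follows $H_p$ through the point.
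- Suppose $r_x=0$ there. Then $\dot\xi=o(1)$, so $\xi=o(s)$.
- Suppose $r_x<0$ there. Then $\xi^2=r\le r_0$ nearby, and $\dot r_0=O(|x|)=O(s^2)$. Again $\xi=o(s)$.

In the last two cases the folded curve is differentiable at $s=0$, with velocity $-H_{r_0}$.

The folded curve is therefore a ray, defined on a time interval longer than $T_0$. By Step 1 it has no nondiffractive point over $\Gamma_0$. This contradicts GCC, so $\mu=0$. ∎

## 7. Proof of Theorem 4.1

It suffices to treat $\varepsilon>0$, since the bound (5.1) passes to $\varepsilon=0$ by Proposition 2.3. Suppose that the theorem fails. Put $Q=(0,T)\times\Omega$. There are $\varepsilon_k\to0$ and solutions $u_k$ of (1.1), with $b_k=b_{\varepsilon_k}$, such that

$$
E_k(0)=1,\qquad\int_Qb_k|\partial_tu_k|^2\to0.\tag{7.1}
$$

We will extract from them an $h$-family that contradicts Proposition 6.1.

*Step 1: the weak limit is zero.* If $q=0$, we take $u_k(0)$ of mean zero. Then $u_k$ is bounded in $H^1(Q)$. Along a subsequence it converges to some $u$, weakly in $H^1(Q)$ and strongly in $L^2(Q)$. By (2.2) and (7.1), the damping term disappears in the weak formulation. So $u$ solves the undamped Neumann problem.

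The averages of $u_k$ over $0<x<c_0\varepsilon_k$ converge to $u|_\Gamma$ in $L^2((0,T)\times\Gamma)$. By (7.1), their time derivatives tend to zero locally over $\Gamma_0$. Thus $\partial_t(u|_\Gamma)=0$ on $(0,T)\times\Gamma_0$.

Mollify $u_t$ in time at a scale $\delta$ with $T-2\delta>T_0$. By elliptic regularity we obtain a smooth solution on $(\delta,T-\delta)\times\overline\Omega$, with zero Cauchy data on $\Gamma_0$. By Theorem 2.5 and (2.1) it vanishes near $t=T/2$, and hence everywhere by conservation of energy.

Letting $\delta\to0$, we get $u_t=0$. So $u=0$ if $q>0$, and $u$ is constant if $q=0$. After subtracting this constant, (2.2) gives

$$
\|u_k\|_{L^2(Q)}+\|\sqrt{b_k}\,u_k\|_{L^2(Q)}\to0.\tag{7.2}
$$

Choose an interval $J\Subset(0,T)$ of length greater than $T_0$, and a real nonzero $\varphi\in C_c^\infty(J)$. Multiplying (1.1) by $\varphi^2\bar u_k$, we find

$$
\int_Q\varphi^2\big(|\nabla u_k|^2+q|u_k|^2-|\partial_tu_k|^2\big)\to0.
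$$

By (2.4), $E_k\to1$ uniformly on $[0,T]$. Therefore

$$
\|\varphi\,\partial_tu_k\|^2\to\tfrac12\int\varphi^2dt>0.\tag{7.3}
$$

*Step 2: decomposition in time frequency.* Take $\theta\in C_c^\infty(0,T)$ equal to one near $\overline J$. Take a smooth real $\psi$, supported in $\{1/2\le|\tau|\le2\}$, with $\sum_{j\in\mathbb Z}\psi(2^{-j}\tau)^2=1$ for $\tau\neq0$. Put $\psi_j=\psi(2^{-j}D_t)$ and

$$
\begin{aligned}
w^j&=\psi_j\partial_t(\theta u_k),\\
f^j&=2^{-j}\partial_t\psi_j(2\theta'\partial_tu_k+\theta''u_k),\\
g^j&=-2^{-j}\partial_t\psi_j(\sqrt{b_k}\,\theta\,\partial_tu_k).
\end{aligned}
$$

These functions satisfy (3.1) with $h=2^{-j}$, and $w^j\in H^2$ by elliptic regularity. Since $\theta'$ vanishes near $\overline J$, we have $\|f^j\|_{L^2(J\times\Omega)}\le C2^{-j}$.

By (7.2), we can choose $j_k\to\infty$ with $2^{j_k}\|u_k\|_{L^2(Q)}\to0$. Define

$$
P_j=\|w^j\|^2+\|f^j\|^2,\qquad D_j=\|g^j\|^2+\|\sqrt{b_k}\,w^j\|^2+\|f^j\|^2_{L^2(J\times\Omega)}.
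$$

Plancherel's theorem, (7.1) and (7.2) give positive numbers $\delta_k\to0$ such that

$$
\sum_{j\ge j_k}\big(P_j+\delta_k^{-1}D_j\big)\le C.\tag{7.4}
$$

On the other hand,

$$
\sum_{j<j_k}\|\psi_j(\varphi\,\partial_tu_k)\|^2\le C4^{j_k}\|u_k\|_{L^2(Q)}^2\to0.
$$

Also $\varphi\,\partial_tu_k=\varphi\,\partial_t(\theta u_k)$ and $\|[\psi_j,\varphi]\|\le C2^{-j}$. So (7.3) implies, for large $k$,

$$
\sum_{j\ge j_k}\|\varphi w^j\|^2\ge c>0.\tag{7.5}
$$

*Step 3: conclusion.* By (7.4) and (7.5), there is a constant $C'$ such that, for each large $k$, some $j\ge j_k$ satisfies

$$
P_j+\delta_k^{-1}D_j<C'\|\varphi w^j\|^2.
$$

Divide $(w^j,f^j,g^j)$ by $\|\varphi w^j\|$ and put $h=2^{-j}$. We obtain an $h$-family on $J$ with $\|\varphi w\|=1$. This contradicts Proposition 6.1 and completes the proof. ∎

## Appendix A. The degenerate wave equation

In one dimension the upper inequality for undamped waves does hold. We can therefore combine the Fourier–Bessel approach of [G, ADV2] with the comparison argument of [Ha, AT].

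*Proof of Theorem 4.6(a).* Put $\kappa=1-\alpha/2$ and $\nu=|1-\alpha|/(2-\alpha)$. The normalized eigenfunctions $\phi_k$, with eigenvalues $\omega_k^2>0$, are multiples of $x^{(1-\alpha)/2}J_\nu(\omega_kx^\kappa/\kappa)$. The numbers $\omega_k/\kappa$ are the positive zeros of $J_{\nu-1}$ if $\alpha<1$, and of $J_{\nu+1}$ if $\alpha\ge1$. In the second case there is also the constant eigenfunction.

The gaps $\omega_{k+1}-\omega_k$ tend to $\kappa\pi$, and $T>2/\kappa$. We use Ingham's theorem in its asymptotic gap form [KL, Chapter 4]: distinct real exponents with asymptotic gap $\kappa\pi$ generate a Riesz sequence on every interval longer than $2/\kappa$. For an undamped solution $\varphi$ whose modes have energies $E_k$, it gives

$$
\int_0^T|\varphi_t(t,x)|^2dt\asymp\sum_kE_k\,\phi_k(x)^2,\tag{A.1}
$$

with constants independent of $x$.

For $\omega_k>0$, the multiplier $x\phi_k'$ gives $\phi_k(1)^2=2-\alpha$. The function $e=\phi_k^2+\omega_k^{-2}x^\alpha(\phi_k')^2$ satisfies $|e'|\le\alpha e/x$. So on $[\frac12,1]$ we have $e\asymp1$, $|\phi_k'|\le C\omega_k$ and $|\phi_k''|\le C\omega_k^2$.

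If $\varepsilon\omega_k\le1$, it follows that $\phi_k^2\ge c$ on $(1-c\varepsilon,1)$. If $\varepsilon\omega_k>1$, it follows that the mean of $\phi_k^2$ is at least $c$ on every subinterval of $(1-\varepsilon,1)$ of length $1/\omega_k$. In all cases, including the constant mode, $\int b_\varepsilon\phi_k^2\asymp1$. With (A.1), this gives

$$
\int_0^T\!\!\int_0^1b_\varepsilon|\varphi_t|^2\asymp E(0),\quad\text{uniformly in }\varepsilon.\tag{A.2}
$$

Let $u$ solve (4.2) with the same data as $\varphi$. By density we may take these in the domain of the generator. Put $\delta^2=\int_0^T\!\int_0^1b_\varepsilon|u_t|^2$. The difference $v=u-\varphi$ has zero data and source $F=-b_\varepsilon u_t$, and $\int_0^1\|F(\cdot,x)\|_{L^2(0,T)}\,dx\le\delta$. By duality, the upper bound in (A.2) shows that the energy of $v$ is at most $C\delta^2$ on $[0,T]$.

The function $m(x)=\int_0^T(|v_t|^2+x^\alpha|v_x|^2)\,dt$ satisfies

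$$
m'=2\operatorname{Re}\big[v_t\bar v_x\big]_{t=0}^{t=T}-2\operatorname{Re}\int_0^TF\bar v_x\,dt-\alpha x^{\alpha-1}\int_0^T|v_x|^2dt.
$$

Its supremum $m_*$ on $[\frac12,1]$ therefore obeys $m_*\le C\delta^2+C\delta\,m_*^{1/2}$. Hence $\int_0^T\!\int_0^1b_\varepsilon|v_t|^2\le m_*\le C\delta^2$. The lower bound in (A.2) now gives $E(0)\le C\delta^2$. ∎

*Proof of Theorem 4.6(b).* Let $\mathcal V$ be the form domain of $\mathcal A=-\partial_x(x^\alpha\partial_x)$, with the norm associated with $1+\mathcal A$. Functions vanishing near $0$ are dense in $\mathcal V$. For $\alpha<1$ this follows from Hardy's inequality. For $\alpha\ge1$ it follows by truncation and a logarithmic cutoff. In the Dirichlet case these functions may also be taken to vanish near $1$.

The resolvent at $1$ maps $(f,g)$ to $(v_\varepsilon+f,v_\varepsilon)$, where

$$
(1+\mathcal A+b_\varepsilon)v_\varepsilon=\Phi:=g-\mathcal Af\in\mathcal V'.
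$$

Since $b_\varepsilon\geq0$, we have $\|v_\varepsilon\|_{\mathcal V}^2\le\operatorname{Re}\langle\Phi,v_\varepsilon\rangle$. Testing with the dense set just described shows that $v_\varepsilon\rightharpoonup v=(1+\mathcal A)^{-1}\Phi$. The same inequality then gives $\limsup\|v_\varepsilon\|_{\mathcal V}\le\|v\|_{\mathcal V}$, so the convergence is strong.

By the Trotter–Kato theorem, the damped semigroups converge strongly to the undamped group. That group conserves energy, so uniform stability is impossible. ∎
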